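\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{The Convergence of R-Learning:\\ Average-Reward Control without Local Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study R-learning \citep{schwartz1993}, the original model-free control algorithm for average-reward MDPs, whose convergence has been an open problem since its introduction. We settle the problem for polynomially decaying stepsizes. With $\epsilon$-greedy exploration, R-learning converges almost surely on every communicating MDP if and only if the ratio of its reward rate stepsize to its value stepsize tends to zero. On a fixed MDP a small constant ratio suffices, and the convergence rate can be made arbitrarily close to $k^{-1/2}$. The same theorem covers Differential Q-learning and differential Sarsa. It needs no visit counts, projection, reference state, or fixed behavior policy. Its main step shows that all expected TD errors eventually have the sign and the order of magnitude of the reward rate error, however unevenly the values are updated. We also show that the textbook version of R-learning, which tests for greediness after updating the value, can fail in a one-state MDP no matter how slowly the reward rate is learned.
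\end{abstract}

\section{Introduction}

The \emph{control} problem in an average-reward Markov Decision Process (MDP) is to find a policy with the largest \emph{reward rate}, the long-run reward per step. A model-free method for this problem typically keeps a table of differential action values and a scalar estimate of the optimal reward rate. The scalar is the harder part. An exploring agent does not earn the optimal reward rate, so it cannot estimate that rate by averaging its rewards.

R-learning \citep{schwartz1993} learns the scalar from temporal difference (TD) errors, using only the steps on which a greedy action is taken. It was studied empirically by \citet{mahadevan1996} and is the average-reward algorithm in the textbook of \citet{sutton1998}. To our knowledge, neither a convergence proof nor a proof of failure has been given for it (see \citet{abounadi2001,wan2021} for discussion).

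Convergence is known for the later RVI Q-learning and Differential Q-learning \citep{abounadi2001,wan2021,wan2024}. Those results use \emph{local clocks}: the stepsize of a state-action pair is a function of its visit count, chosen so that all pairs move at asymptotically the same speed. A local clock thus acts as a tabular density ratio, which reweights the data to the uniform distribution \citep{chen2025}. Without local clocks, even off-policy evaluation is delicate. \citet{blaser2026} prove convergence when the reward rate stepsize is small enough, and \citet{antrobius2026} show that divergence is possible otherwise. R-learning adds two difficulties. The frequencies with which the pairs are updated, and the distribution under which the TD errors are averaged, both depend discontinuously on the current values.

Our treatment of general TD error weights extends a fact used in the Differential Gradient $Q$ Evaluation algorithms of \citet{zhang2021}. Given the correct values, the mean TD error reveals the reward rate under \emph{every} distribution over state-action pairs. The reward rate can therefore be treated as a separate stage that needs no density ratio. We prove a dynamic version of this fact, in which the values are not correct but are being learned with a wrong reward rate. It lets us analyze R-learning without ever identifying its sampling or averaging distribution.

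This paper makes three contributions. First, \emph{we prove that R-learning converges when its reward rate is learned slowly}. The theorem allows arbitrary exploring behavior and arbitrary weights on the TD errors, and it comes with a rate. Second, \emph{we show that slowness is necessary}: if the stepsize ratio does not tend to zero, there is an MDP on which $\epsilon$-greedy R-learning converges with probability zero. Third, \emph{we show that the order of two lines of the algorithm matters}. If greediness is tested after the value update, the weights depend on the sampled reward, and slowness no longer helps.

\section{Background}

We write $\norm{\cdot}$ for the maximum norm, $\one$ for the all-one vector, and $e_i$ for the $i$-th unit vector. Inequalities between vectors hold coordinatewise. The span of a vector is its largest entry minus its smallest.

The MDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, a transition kernel $p$, and bounded random rewards with means $r(s,a)$. At step $k$ the agent is in state $S_k$, takes action $A_k$, and observes $R_k$ and $S_{k+1}$.

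\begin{assumption}\label{a:mdp}
The MDP is communicating: each state can be reached from each other state under some policy.
\end{assumption}

Without this assumption a single trajectory could not visit all pairs infinitely often. To treat Q-learning and Sarsa together, fix $\xi\in[0,1]$ and define
\begin{align*}
v_q(s)&\doteq(1-\xi)\max_a q(s,a)+\frac{\xi}{|\mathcal A|}\sum_a q(s,a),\\
(Tq)(s,a)&\doteq r(s,a)+\sum_{s'}p(s'|s,a)\,v_q(s').
\end{align*}
R-learning has $\xi=0$. The operator $T$ is monotone and satisfies $T(q+c\one)=Tq+c\one$, so it is nonexpansive. The vector of expected TD errors is
\[
\bar\delta(q,\bar r)\doteq Tq-q-\bar r\one .
\]
The Bellman equation $\bar\delta(q,\bar r)=0$ is solvable for exactly one number $\bar r=r_*$ \citep{puterman1994}. This is the optimal reward rate of the communicating MDP in which the chosen action is replaced by a uniform one with probability $\xi$. Let $\mathcal Q$ be the set of solutions $q$, and let $\dist(q)\doteq\min_{w\in\mathcal Q}\norm{q-w}$. Solutions may differ by more than a constant.

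Let $I_k\doteq(S_k,A_k)$. We consider the updates
\begin{align}
\delta_k&\doteq R_k-\hat r_k+v_{q_k}(S_{k+1})-q_k(S_k,A_k),\nonumber\\
q_{k+1}&\doteq q_k+\alpha_k\delta_k e_{I_k},\label{eq:q}\\
\hat r_{k+1}&\doteq\hat r_k+\beta_k g_k\delta_k,\label{eq:r}
\end{align}
where the weight $g_k\in[0,1]$ is chosen before $(R_k,S_{k+1})$ is drawn. Let $\mathcal F_k$ be the history up to and including $A_k$ and $g_k$. Then
\begin{equation}\label{eq:mean}
\E[\delta_k\mid\mathcal F_k]=\bar\delta_{I_k}(q_k,\hat r_k).
\end{equation}
We also allow the Sarsa target $q_k(S_{k+1},A_{k+1})$ in place of $v_{q_k}(S_{k+1})$ when $A_{k+1}$ is drawn $\xi$-greedily from $q_k$, since \eqref{eq:mean} still holds.

\begin{assumption}\label{a:data}
There are $N\geq1$ and $d>0$ such that, for all $k$ and all pairs $i$,
\[
d_k(i)\doteq\frac1N\sum_{l=1}^N\Pr(I_{k+l}=i\mid\mathcal F_k)\geq d,
\qquad
\frac1N\sum_{l=1}^N\E[g_{k+l}\mid\mathcal F_k]\geq d .
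\]
\end{assumption}

The behavior may depend on the whole history, and visit frequencies need not converge.

\begin{assumption}\label{a:step}
$\alpha_k=c_\alpha(k+k_0)^{-\kappa_\alpha}$ and $\beta_k=c_\beta(k+k_0)^{-\kappa_\beta}$, where $c_\alpha,c_\beta,k_0>0$ and $\kappa_\alpha,\kappa_\beta\in(0,1]$.
\end{assumption}

We write $\eta_k\doteq\beta_k/\alpha_k$ and $\eta\doteq\lim_k\eta_k\in[0,\infty]$. We say that the algorithm \emph{converges} if $\hat r_k\to r_*$ and $\dist(q_k)\to0$.

\section{R-Learning}

R-learning is \eqref{eq:q}--\eqref{eq:r} with $\xi=0$ and
\[
g_k\doteq\ind\{q_k(S_k,A_k)=\max_a q_k(S_k,a)\}.
\]
The version of \citet{mahadevan1996} sets $g_k=1$ on the non-exploratory steps. Setting $g_k\equiv1$ gives Differential Q-learning \citep{wan2021} with a global clock or, with the Sarsa target, tabular differential Sarsa \citep{sutton2018}. Under Assumption~\ref{a:mdp}, all of these satisfy Assumption~\ref{a:data} with $\epsilon$-greedy behavior for any $\epsilon\in(0,1)$.

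For every $q\in\mathcal Q$ and every distribution $\mu$ over pairs,
\begin{equation}\label{eq:any}
\mu^\top\bar\delta(q,\bar r)=r_*-\bar r .
\end{equation}
This is the control form of the identity used by \citet{zhang2021}. It explains why all the above weights have the right fixed points. It does not make those fixed points stable.

\begin{example}[The failure of R-learning with a fast reward rate]\label{ex:fast}
Let $\epsilon'\doteq\epsilon/2$ and $h\doteq\epsilon'/52$. The states are $s_0,s_1,s_2$ and $52$ leaves, and the actions are \emph{go} and \emph{reset}.

With probability $h$, go moves a leaf to $s_2$, $s_2$ to $s_1$, and $s_1$ to $s_0$. Otherwise, and always at $s_0$, it keeps the state. Its transition matrix is denoted by $P$, and its reward is uniform on $[-1,1]$, independently of the transition.

For $\phi\in(0,1)$, let $\mu$ be the distribution with $\mu(s)=\phi\,\mu(s_0)$ for all $s\neq s_0$. Reset gives reward $-1$ and draws the next state from $(\mu^\top-(1-\epsilon')\mu^\top P)/\epsilon'$. This is a positive distribution because $\mu^\top P\leq(1+\epsilon')\mu^\top$, so the MDP is communicating. When go is greedy everywhere, $\mu$ is the stationary distribution of the $\epsilon$-greedy policy.
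\end{example}

\begin{theorem}\label{thm:fast}
Let $\epsilon\in(0,1)$, and let Assumption~\ref{a:step} hold with $\eta\in(0,\infty]$. If $\phi$ is small enough, then from any initialization, $\epsilon$-greedy R-learning converges in Example~\ref{ex:fast} with probability zero.
\end{theorem}

The proof is in Section~\ref{sec:pf-fast}. An error in $\hat r$ moves the value of $s_0$ at once, but reaches the many leaves only after a delay. Their feedback into $\hat r$ then has the wrong phase.

\section{R-Learning with a Slow Reward Rate}

We now hold the reward rate estimate at a number $\bar r$ and let only the values move. A \emph{flow} is a solution of
\begin{equation}\label{eq:flow}
\dot q(t)=D(t)\,\bar\delta(q(t),\bar r),
\end{equation}
where $D(t)$ is any measurable diagonal matrix with diagonal entries in $[d,1]$.

If $\bar r\neq r_*$, then \eqref{eq:flow} has no equilibrium. The values drift forever, and their differences keep changing with $D(t)$. The usual two-timescale argument, which needs an equilibrium of the fast variable, is therefore unavailable. The following substitute for \eqref{eq:any} holds instead.

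\begin{proposition}\label{prop:sign}
Under Assumption~\ref{a:mdp}, there are constants $c,\lambda>0$ and $C\geq1$, depending only on the MDP, $\xi$ and $d$, with the following property. For any flow, let $\Delta\doteq r_*-\bar r$ and $x_0\doteq\dist(q(0))$. Then for all $t\geq0$ and all pairs $i$,
\begin{align}
\dist(q(t))&\leq Ce^{-\lambda t}x_0+C|\Delta|,\label{eq:iss}\\
\bar\delta_i(q(t),\bar r)&=\theta_i(t)\,\Delta+\zeta_i(t),\label{eq:sign}
\end{align}
where $c\leq\theta_i(t)\leq C$ and $|\zeta_i(t)|\leq Ce^{-\lambda t}(x_0+|\Delta|)$.
\end{proposition}

The proof is in Section~\ref{sec:pf-sign}. After a transient, every single coordinate of $\bar\delta$ points toward $r_*$. Hence so does any average of the coordinates, even one whose weights are chosen adversarially.

\begin{theorem}\label{thm:slow}
Let Assumptions~\ref{a:mdp}--\ref{a:step} hold. There is $\eta_0>0$, depending only on the MDP, $\xi$, $N$ and $d$, such that if $\eta\leq\eta_0$, then the following hold almost surely for \eqref{eq:q}--\eqref{eq:r}.
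\begin{enumerate}
\item $\hat r_k\to r_*$ and $\dist(q_k)\to0$. If $\xi=0$, every deterministic greedy policy of $q_k$ is optimal for all large $k$.
\item If $\kappa_\beta<1$, then $|\hat r_k-r_*|+\dist(q_k)=\mathcal O(\sqrt{\alpha_k\log k})$.
\item If $\kappa_\beta<1$ and $\kappa_\alpha>2/3$, then $q_k$ converges to a point of $\mathcal Q$.
\end{enumerate}
\end{theorem}

Section~\ref{sec:pf-slow} contains the full proof.

\begin{proof}
(Sketch) We split time into windows on which the stepsizes $\alpha_k$ sum to a large constant. Within a window, $\hat r_k$ is nearly constant and $q_k$ follows some flow. By \eqref{eq:iss}, the value error contracts until it is comparable to the reward rate error. By \eqref{eq:sign}, the reward rate error then contracts too, because the term $\theta_i\Delta$ acts throughout the window while $\zeta_i$ is integrable. A weighted maximum of the two errors therefore decreases from window to window until it reaches the noise level.
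\end{proof}

Theorems~\ref{thm:fast} and~\ref{thm:slow} together give an exact criterion.

\begin{corollary}
Under Assumption~\ref{a:step} and for any $\epsilon\in(0,1)$, $\epsilon$-greedy R-learning converges almost surely on every communicating MDP if and only if $\kappa_\beta>\kappa_\alpha$.
\end{corollary}

\textbf{Convergence Rate.}
Any choice $\kappa_\alpha<\kappa_\beta<1$ can be made without knowing the MDP, and it gives an error of order $k^{-\kappa_\alpha/2}\sqrt{\log k}$. The exponent can be arbitrarily close to $1/2$, which is the best possible even for estimating the mean of a single reward distribution.

\section{R-Learning with a Late Greedy Test}

The pseudocode in Section~6.7 of \citet{sutton1998} first updates $q$ and then asks whether the action is greedy. Executed in that order, it keeps \eqref{eq:q} with $\xi=0$ and replaces \eqref{eq:r} by
\begin{equation}\label{eq:late}
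\hat r_{k+1}\doteq\hat r_k+\beta_k\,\ind\{q_{k+1}(S_k,A_k)=v_{q_{k+1}}(S_k)\}
\big(R_k-\hat r_k+v_{q_{k+1}}(S_{k+1})-v_{q_{k+1}}(S_k)\big).
\end{equation}
The two tests differ only when two action values are within $\mathcal O(\alpha_k)$ of each other, so the change may look harmless. But when $\hat r_k>r_*$ the values fall, and the greedy value falls fastest because it is updated most often. Near-ties then persist. At a near-tie, the late test accepts good rewards and rejects bad ones.

\begin{example}[The failure of the late test]\label{ex:late}
Let $\theta\doteq10^{-5}$. There are one state and $m\doteq\theta^{-2}$ actions, and every reward is $0$ or $-1$. Action $1$ gives $0$ with probability $1/2$, and every other action does so with probability $1/3$. Thus $r_*=-1/2$, and action $1$ is the only optimal action.
\end{example}

\begin{theorem}\label{thm:late}
Run \eqref{eq:q} and \eqref{eq:late} in Example~\ref{ex:late} from $q_0=0$ and $\hat r_0=0$, with $\epsilon$-greedy behavior and $\epsilon\leq1/2$. Let Assumption~\ref{a:step} hold with $\kappa_\alpha>1/2$ and $0\leq\eta\leq\theta/(4m)$. With probability tending to one as $k_0\to\infty$, we have $\hat r_k\geq-\theta$ for all $k$, and a suboptimal action is greedy infinitely often.
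\end{theorem}

The proof is in Section~\ref{sec:pf-late}. We have not optimized the constants. The theorem marks the limit of \eqref{eq:any}: the weights may depend on the past in any way, but dependence on the outcome being weighted can destroy convergence.

\section{Related Work and Discussion}

Learning the reward rate from TD errors goes back to \citet{schwartz1993} and \citet{singh1994}. \citet{wan2021} proved convergence for $g_k\equiv1$ with local clocks, and \citet{wan2024} extended this to weakly communicating MDPs. Their analysis uses the fact that $\hat r_k$ is then an affine function of $q_k$. This fails when the set of weighted pairs changes with $q_k$. Their results allow any constant stepsize ratio, whereas ours allow global clocks and general weights.

For a fixed target policy, \citet{zhang2021} analyze global-clock algorithms with linear function approximation under a fixed sampling distribution. When $\eta=\infty$, the unstable matrix in our proof of Theorem~\ref{thm:fast} is the tabular case of the centered matrix they obtain by eliminating the reward rate. The divergence of tabular Differential TD with a global clock is due to \citet{antrobius2026}. Theorem~\ref{thm:fast} exhibits this type of instability in control, for every nonvanishing ratio, under the distribution that $\epsilon$-greedy exploration itself generates. Theorem~\ref{thm:slow} is a counterpart for control of the small-ratio result of \citet{blaser2026}.

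A slowly updated reward rate appears in the value iteration method of \citet{bertsekas1998} and in SSP Q-learning \citep{abounadi2001}. These methods cut the process at a state that is recurrent under all policies, which gives the fast variable an equilibrium. \citet{gosavi2004} also uses two timescales, with a reward rate computed from accumulated rewards. Our Lemma~\ref{lem:half} is a uniform version of known convergence results for asynchronous and continuous-time nonexpansive iterations \citep{tseng1990,borkar1997}. The main new ingredient is \eqref{eq:sign}.

Our results are tabular, and our rate is asymptotic. Its constant and the threshold $\eta_0$ come partly from a compactness argument and are not explicit. Explicit sample complexities are known for other algorithms, using local clocks \citep{chen2025} or a generative model \citep{zurek2026}.

\section{Conclusion}

We determined which polynomial stepsizes make R-learning converge on all communicating MDPs: the reward rate must be learned on a slower timescale than the values. The test for greediness must also precede the value update. Under these conditions the distribution over which TD errors are averaged is irrelevant, and no local clock is needed to correct it. Explicit bounds on $\eta_0$ remain open.

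\appendix
\section{Proofs}

We begin with four lemmas. Differential inequalities hold almost everywhere. We use that the maximum or minimum of finitely many absolutely continuous functions has, almost everywhere, the derivative of each function attaining it. Nonexpansiveness of $T$ gives
\begin{equation}\label{eq:size}
\norm{\bar\delta(q,\bar r)}\leq2\dist(q)+|r_*-\bar r| .
\end{equation}

\begin{lemma}\label{lem:cmp}
(a) If two flows $q,q'$ have the same $D$ and reward rates $\bar r,\bar r'$, then $\norm{q(t)-q'(t)}$ grows at rate at most $|\bar r-\bar r'|$.

(b) If $\bar\delta(w,\bar r)\geq b\one$ with $b\geq0$, then $\min_i(q_i(t)-w_i)$ increases at rate at least $db$. If $\bar\delta(w,\bar r)\leq-b\one$, then $\max_i(q_i(t)-w_i)$ decreases at rate at least $db$.
\end{lemma}

\begin{proof}
If $i$ maximizes $q_i-q'_i$, then $q\leq q'+(q_i-q_i')\one$, so $(Tq-q)_i\leq(Tq'-q')_i$. Substituting this into \eqref{eq:flow} gives all the claims.
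\end{proof}

\begin{lemma}\label{lem:eb}
The elements of $\mathcal Q$ have bounded span. There is a constant $H$ such that $\dist(q)\leq H\norm{\bar\delta(q,r_*)}$ for all $q$.
\end{lemma}

\begin{proof}
Let $b\doteq\norm{\bar\delta(q,r_*)}$. Let $\tilde r$ and $\tilde p$ be the rewards and kernel of the MDP in which actions are randomized with probability $\xi$. For all $(s,a)$,
\[
v_q(s)\geq\tilde r(s,a)-r_*-b+\sum_{s'}\tilde p(s'|s,a)\,v_q(s').
\]
Summing along a policy that reaches $s'$ in finite expected time gives $v_q(s)\geq v_q(s')-\mathcal O(1+b)$. Since $\norm{q-Tq+r_*\one}=b$, the span of $q$ is $\mathcal O(1+b)$. This proves the first claim and shows that $\dist(q)=\mathcal O(1+b)$.

For each deterministic policy $\pi$, the set $\Omega_\pi$ of vectors for which $\pi$ is greedy is a polyhedron, and $\bar\delta(\cdot,r_*)$ is affine on it. The theorem of \citet{hoffman1952} states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining constraints. If $\Omega_\pi\cap\mathcal Q\neq\emptyset$, it gives $\dist(q)=\mathcal O(b)$ on $\Omega_\pi$. Otherwise, the minimum of $b$ over $\Omega_\pi$ is the attained value of a linear program and is positive, so $1+b=\mathcal O(b)$ on $\Omega_\pi$. The finitely many sets $\Omega_\pi$ cover the space.
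\end{proof}

\begin{lemma}\label{lem:half}
There is $T_0>0$ such that $\dist(q(T_0))\leq\frac12\dist(q(0))$ for every flow with $\bar r=r_*$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:cmp}(a), $\dist$ is nonincreasing along such flows. If the claim fails, there are flows $q^n$ with $x_n\doteq\dist(q^n(0))>0$ and $\dist(q^n(t))>x_n/2$ on $[0,n]$. Let $w^n\in\mathcal Q$ be nearest to $q^n(0)$, and set
\[
z^n\doteq(q^n-w^n)/x_n,\qquad F^n(z)\doteq\big(T(w^n+x_nz)-Tw^n\big)/x_n .
\]
Each $F^n$ is monotone, commutes with adding constants, and fixes $0$. We have $\dot z^n=D^n(F^n(z^n)-z^n)$ and $\norm{z^n}\leq1$. By Lemma~\ref{lem:eb}, $\norm{F^n(z^n)-z^n}\geq1/(2H)$ on $[0,n]$.

Pass to a subsequence on which $F^n\to F$ and $z^n\to z$ locally uniformly and $D^n$ converges weak-$*$. Then take a limit $\bar z$ of shifts $z(\cdot+t_n)$ with $t_n\to\infty$ in the same way. On all of $\R$, and for some $\bar D$ with diagonal entries in $[d,1]$,
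\begin{equation}\label{eq:entire}
\dot{\bar z}=\bar D(F(\bar z)-\bar z),\qquad\norm{\bar z}\leq1,\qquad\norm{F(\bar z)-\bar z}\geq1/(2H).
\end{equation}

Let $w_i\doteq\inf_t\bar z_i(t)$. Whenever $\bar z_i<F_i(w)$, monotonicity gives $\dot{\bar z}_i\geq d(F_i(w)-\bar z_i)$, and this would make $\bar z_i$ unbounded backward in time. Hence $F(w)\leq w$. The proof of Lemma~\ref{lem:cmp}(b) shows that $\max_i(z_i(t)-w_i)$ is nonincreasing. Its limit along the shifts, $\max_i(\bar z_i(t)-w_i)$, is therefore a constant $M$.

Put $y_i\doteq M+w_i-\bar z_i\geq0$. Since $F(\bar z)\leq w+M\one$, we have $\dot y_i\geq-y_i$. So if $y_i$ vanishes at some time, it vanishes at all earlier times. Some $y_i$ vanishes at arbitrarily large times, and hence always. That coordinate of $\bar z$ is constant, so it equals $w_i$, and $M=0$. Thus $\bar z\equiv w$, which contradicts \eqref{eq:entire}.
\end{proof}

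Let $t_k\doteq\sum_{j<k}\alpha_j$ and $\sigma_k\doteq\sqrt{\alpha_k\log k}$. The \emph{window of length $L$ from $k$} is $[k,k')$, where $k'$ is the first index with $t_{k'}-t_k\geq L$.

\begin{lemma}\label{lem:azuma}
Fix $L$. For each $k$, let $(m^k_j)_{j\geq k}$ be martingale differences bounded by $1$. Almost surely, for all large $k$, every partial sum of $\alpha_jm^k_j$ in the window from $k$ is at most $3\sqrt{L+1}\,\sigma_k$ in absolute value.
\end{lemma}

\begin{proof}
For large $k$, $\sum_j\alpha_j^2\leq(L+1)\alpha_k$ on the window. Apply the maximal Azuma--Hoeffding inequality and the Borel--Cantelli lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:sign}}\label{sec:pf-sign}

\begin{proof}
Write $x(t)\doteq\dist(q(t))$ and $u(t)\doteq\bar\delta(q(t),\bar r)$. Compare $q$ with the flow that starts from $q(t)$ and has reward rate $r_*$. Lemmas~\ref{lem:cmp}(a) and~\ref{lem:half} give $x(t+s)\leq x(t)+s|\Delta|$ and $x(t+T_0)\leq x(t)/2+T_0|\Delta|$. Hence
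\begin{equation}\label{eq:x}
x(t)\leq2^{1-t/T_0}x_0+3T_0|\Delta| ,
\end{equation}
which proves \eqref{eq:iss}. If $\Delta=0$, then \eqref{eq:sign} follows from \eqref{eq:size}.

We treat $\Delta>0$. The argument uses only \eqref{eq:x}, monotonicity, and commutation with constants, so $\Delta<0$ follows by applying it to $-q$ and the operator $q\mapsto-T(-q)$. Let $K\doteq4T_0$ and $T_1\doteq6K/d$. Let $t_*$ be the first $t\geq0$ with $2^{1-t/T_0}x_0\leq T_0\Delta$. Then $x(t)\leq K\Delta$ for $t\geq t_*$. Steps 1--3 concern such times.

\emph{Step 1: every value rises.} Let $w\in\mathcal Q$ be nearest to $q(t)$. Since $\bar\delta(w,\bar r)=\Delta\one$, Lemma~\ref{lem:cmp}(b) gives $q(t+T_1)\geq w+5K\Delta\one$. Therefore
\begin{equation}\label{eq:rise}
q(t+T_1)\geq q(t)+4K\Delta\one .
\end{equation}

\emph{Step 2: negative TD errors die out.} Call $w$ a subsolution if $\bar\delta(w,\bar r)\geq0$. Every element of $\mathcal Q$ is one. By monotonicity, the supremum $\underline q(t)$ of the subsolutions below $q(t)$ is a subsolution. It has three properties.
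\begin{itemize}
\item The map $q\mapsto\underline q$ is monotone and commutes with constants. It is thus nonexpansive, and $\underline q(t)$ is absolutely continuous.
\item $\underline q(t)$ is nondecreasing, since by Lemma~\ref{lem:cmp}(b) a subsolution below the flow stays below it.
\item $\underline q=\min(q,T\underline q-\bar r\one)$, since the right side is a subsolution between $\underline q$ and $q$.
\end{itemize}
Let $G\doteq q-\underline q$ and $\gamma\doteq\max_iG_i$. Shifting the nearest element of $\mathcal Q$ down by $x(t)$ shows that $0\leq G\leq2K\Delta\one$. Also $u\geq T\underline q-\bar r\one-q\geq-G$, so
\begin{equation}\label{eq:neg}
u\geq-\gamma\one .
\end{equation}

Where $G_i>0$, the third property gives $u_i=(Tq-T\underline q)_i-G_i\leq\gamma-G_i$, and so
\[
\dot G_i\leq\gamma-G_i-\dot{\underline q}_i .
\]
Where $G_i=0$, we have $\dot G_i=0$ almost everywhere. In particular $\gamma$ is nonincreasing.

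On $[t,t+T_1]$, let $y_i\doteq\gamma(t)-G_i\geq0$. Then $\dot y_i\geq-y_i$ throughout, and $\dot y_i\geq-y_i+\dot{\underline q}_i$ where $G_i>0$. If $G_i$ vanishes somewhere in the interval, the first inequality gives $y_i(t+T_1)\geq e^{-T_1}\gamma(t)$. Otherwise the second gives the same bound, because by \eqref{eq:rise} the coordinate $\underline q_i$ rises by at least $2K\Delta\geq\gamma(t)$. Hence
\begin{equation}\label{eq:gamma}
\gamma(t+T_1)\leq(1-e^{-T_1})\gamma(t).
\end{equation}

\emph{Step 3: positive TD errors persist.} By \eqref{eq:neg}, $\dot q\geq-\gamma\one$, and therefore $\frac{\mathrm d}{\mathrm dt}Tq\geq-\gamma\one$. It follows that
\[
\dot u_i\geq-\gamma-\max(u_i,0)\geq-u_i-2\gamma .
\]
Let $t\geq t_*+T_1$. By \eqref{eq:rise}, $u_i\geq4K\Delta/T_1$ at some time in $[t-T_1,t]$. Integrating from that time gives
\[
u_i(t)\geq4Ke^{-T_1}\Delta/T_1-2\gamma(t-T_1).
\]
Set $c\doteq2Ke^{-T_1}/T_1$. By \eqref{eq:gamma}, \eqref{eq:size} and $\gamma(t_*)\leq2K\Delta$, there is a constant $T_2$ such that
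\[
c\Delta\leq u_i(t)\leq(2K+1)\Delta\qquad\text{for all }i\text{ and all }t\geq t_*+T_2 .
\]
For these times \eqref{eq:sign} holds with $\zeta_i=0$.

\emph{Step 4: the transient.} For $t<t_*+T_2$, the definition of $t_*$ gives $\Delta=\mathcal O(2^{-t/T_0}(x_0+\Delta))$. By \eqref{eq:size} and \eqref{eq:x}, $\norm{u(t)}$ obeys the same bound. So \eqref{eq:sign} holds with $\theta_i=c$ and $\lambda\doteq(\log2)/T_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:slow}}\label{sec:pf-slow}

\begin{proof}
Let $\Delta_k\doteq r_*-\hat r_k$ and $E_k\doteq\dist(q_k)+|\Delta_k|$. Consider the window $[k,k')$ of length $L$ from a large $k$, with $L$ chosen below. The constants $c,C,\lambda$ are those of Proposition~\ref{prop:sign}, and $C_L$ denotes constants that may also depend on $L$. We take $\eta_0<1$. By Assumption~\ref{a:step}, $\eta_k/2\leq\eta_j\leq\eta_k\leq1$ on the window.

\emph{Step 1: noise.} By Lemma~\ref{lem:eb}, $|\delta_j|=\mathcal O(1+E_j)$. Gronwall's inequality gives $1+E_j\leq C_L(1+E_k)$ on the window. Let $m_j\doteq\delta_j-\bar\delta_{I_j}(q_j,\hat r_j)$. Apply Lemma~\ref{lem:azuma} after dividing by the $\mathcal F_k$-measurable factor $C_L(1+E_k)$. Almost surely, for large $k$, all partial sums in the window satisfy
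\begin{equation}\label{eq:n1}
\Big\lVert\sum_j\alpha_jm_je_{I_j}\Big\rVert\leq C_L\sigma_k(1+E_k),\qquad
\Big|\sum_j\beta_jg_jm_j\Big|\leq C_L\eta_k\sigma_k(1+E_k).
\end{equation}

For $l\leq N$, the variables $\ind\{I_{j+l}=i\}-\Pr(I_{j+l}=i\mid\mathcal F_j)$ are martingale differences along each residue class of $j$ modulo $l$. Shifting the index of the indicators by $l$ changes their $\alpha$-weighted sum by $\mathcal O(l\alpha_k)$. The same is true of $g_j$. Lemma~\ref{lem:azuma} and Assumption~\ref{a:data} thus give
\begin{equation}\label{eq:n2}
\Big|\sum_j\alpha_j\big(\ind\{I_j=i\}-d_j(i)\big)\Big|\leq C_L\sigma_k,\qquad
\sum_{j=k}^{k'-1}\alpha_jg_j\geq dL/2 ,
\end{equation}
where the first bound again holds for all partial sums.

\emph{Step 2: tracking a flow.} By \eqref{eq:size}, \eqref{eq:n1} and Gronwall's inequality, on the window
\begin{equation}\label{eq:inside}
E_j\leq C_L(E_k+\sigma_k),\qquad|\hat r_j-\hat r_k|\leq C_L\eta_k(E_k+\sigma_k).
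\end{equation}
Let $q(\cdot)$ be the flow with $q(0)=q_k$, $\bar r=\hat r_k$, and $D=\operatorname{diag}(d_j)$ on $[t_j-t_k,t_{j+1}-t_k)$. Write $\tilde q_j\doteq q(t_j-t_k)$. Along this flow, $\bar\delta$ has norm and total variation at most $C_LE_k$. Summation by parts with \eqref{eq:n2} therefore gives
\[
\Big\lVert\tilde q_j-q_k-\sum_{l=k}^{j-1}\alpha_l\,\bar\delta_{I_l}(\tilde q_l,\hat r_k)\,e_{I_l}\Big\rVert\leq C_L\sigma_kE_k .
\]
Compare this with \eqref{eq:q}, using \eqref{eq:n1}, \eqref{eq:inside} and Gronwall's inequality. For $k\leq j\leq k'$,
\begin{equation}\label{eq:track}
\norm{q_j-\tilde q_j}+|\hat r_j-\hat r_k|\leq\omega_k\doteq C_L\big((\eta_k+\sigma_k)E_k+\sigma_k\big).
\end{equation}

\emph{Step 3: one window.} By \eqref{eq:iss} and \eqref{eq:track},
\begin{equation}\label{eq:w1}
\dist(q_{k'})\leq Ce^{-\lambda L}\dist(q_k)+C|\Delta_k|+\omega_k .
\end{equation}
Write $\bar\delta_{I_j}(\tilde q_j,\hat r_k)=\theta_j\Delta_k+\zeta_j$ as in \eqref{eq:sign}. After enlarging the constant in $\omega_k$,
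\[
\Big|\hat r_{k'}-\hat r_k-\sum_j\beta_jg_j(\theta_j\Delta_k+\zeta_j)\Big|\leq\eta_k\omega_k .
\]
By \eqref{eq:n2}, $\sum_j\beta_jg_j\theta_j$ lies between $\eta_kcdL/4$ and $\eta_kC(L+1)$. Moreover, $\sum_j\beta_j|\zeta_j|\leq\eta_kC_1E_k$ with $C_1\doteq2C/\lambda$, which does not depend on $L$. If $\eta_kC(L+1)\leq1$, we obtain
\begin{equation}\label{eq:w2}
|\Delta_{k'}|\leq(1-\eta_kcdL/4)|\Delta_k|+\eta_kC_1E_k+\eta_k\omega_k .
\end{equation}

Let $W_k\doteq\max\{|\Delta_k|,\dist(q_k)/(4C)\}$, so that $E_k\leq5CW_k$. Choose $L$ with $Ce^{-\lambda L}\leq1/2$ and $cdL/4\geq5CC_1+1$. Then choose $\eta_0$ so small that, for large $k$, we have $\eta_kC(L+1)\leq1$ and $\omega_k\leq W_k/8+C_2\sigma_k$, where $C_2$ is a constant.

Put $\overline W_k\doteq\max\{W_k,16C_2\sigma_k\}$, so that $\omega_k\leq3\overline W_k/16$. Then \eqref{eq:w1} and \eqref{eq:w2} give $\dist(q_{k'})/(4C)\leq\frac{15}{16}\overline W_k$ and $|\Delta_{k'}|\leq(1-\frac{13}{16}\eta_k)\overline W_k$. Hence
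\begin{equation}\label{eq:rec}
W_{k'}\leq(1-\eta_k/16)\max\{W_k,16C_2\sigma_k\}.
\end{equation}

\emph{Step 4: conclusions.} Since $\sum_j\beta_j=\infty$, the sum of $\eta_k$ over consecutive windows diverges. So \eqref{eq:rec} and \eqref{eq:inside} give $E_k\to0$. If $\xi=0$, a greedy policy of $q$ has reward rate at least $\min_i(Tq-q)_i\geq r_*-2\dist(q)$ from every state. There are finitely many deterministic policies, so the first claim follows.

If $\kappa_\beta<1$, then $\sigma_{k'}/\sigma_k\geq1-\mathcal O(k^{\kappa_\alpha-1})=1-o(\eta_k)$. By \eqref{eq:rec}, $W_k/\sigma_k$ stays bounded along consecutive windows, and \eqref{eq:inside} gives the second claim.

If also $\kappa_\alpha>2/3$, then $\sum_k\alpha_k\sigma_k<\infty$, so the expected increments of $q_k$ are absolutely summable. The martingale $\sum_k\alpha_km_ke_{I_k}$ converges because its conditional variances are almost surely summable. This proves the third claim.
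\end{proof}

\subsection{Proof of Theorem~\ref{thm:fast}}\label{sec:pf-fast}

\begin{proof}
Here $r_*=0$. For $q\in\mathcal Q$, the inequality $v_q\geq Pv_q$ gives $v_q\geq v_q(s_0)\one$. A greedy policy of $q$ is optimal, so it is absorbed in $s_0$. Its mean rewards are nonpositive, which gives the reverse inequality. Thus $v_q$ is constant, and go is greedy with margin $1$.

On the event of convergence, go is therefore the only greedy action from some time $k_1$ on. It suffices to fix a large $k_1$ and show that the process which treats go as greedy from $k_1$ on converges with probability zero. In that process, the state-action sequence is an irreducible Markov chain independent of the rewards of go.

Let $v_k\doteq q_k(\cdot,\text{go})$ and $y_k\doteq(v_k,\hat r_k)$. This vector changes only on go steps, where
\begin{equation}\label{eq:lin}
y_{k+1}=y_k+n_k\big(R_k+v_k(S_{k+1})-v_k(S_k)-\hat r_k\big),\qquad n_k\doteq(\alpha_ke_{S_k},\beta_k).
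\end{equation}
Convergence requires $\hat r_k\to0$ and $\operatorname{span}(v_k)\to0$. Let $\mathcal E$ be the subspace $\{\hat r=\eta\one^\top v\}$ if $\eta<\infty$, and the whole space if $\eta=\infty$. It contains every $n_k$.

\emph{Step 1: the limit dynamics.} Consider \eqref{eq:lin} with zero rewards, on $\mathcal E$. For any function of the chain's transitions, its $\alpha$-weighted deviations from the stationary mean vanish uniformly on windows. This follows from the chain's Poisson equation and Lemma~\ref{lem:azuma}, and it holds with $\beta$ in place of $\alpha$ as well. Let $D_\mu\doteq\operatorname{diag}(\mu)$.

If $\eta<\infty$, summation by parts and Gronwall's inequality show that the linear map across a window of length $1$ converges almost surely to $v\mapsto e^{(1-\epsilon')B}v$, where
\[
B\doteq D_\mu(P-I)-\eta\,\mu\one^\top .
\]
Let $\eta=\infty$. Each update of $\hat r$ is a convex combination, so $\norm{y_j}=\mathcal O(\norm{y_k})$ on the window. On a subinterval over which $\beta_j$ sums to a constant, $v$ changes by $o(\norm{y_k})$, and $\hat r$ relaxes at rate $1-\epsilon'$ toward $\mu^\top(P-I)v$. Thus $\hat r_j=\mu^\top(P-I)v_j+o(\norm{y_k})$ outside an initial part of the window of length $o(1)$. The window map therefore converges to $(v,\hat r)\mapsto(v',\mu^\top(P-I)v')$, where $v'=e^{(1-\epsilon')B}v$ and
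\[
B\doteq(D_\mu-\mu\mu^\top)(P-I).
\]

\emph{Step 2: an unstable eigenvalue.} In both cases, $Bv=\lambda v$ holds if, for some $\rho$,
\[
D_\mu\big((P-I)v-\rho\one\big)=\lambda v,\qquad\one^\top v=\rho/\eta .
\]
Take $\lambda=\mu(s_0)\phi hz$ and $\rho=-\phi hz$. Let $v$ equal $v_0=1$, $v_1$ and $v_2$ at $s_0$, $s_1$ and $s_2$, and $v_3$ at the leaves. The equations become
\[
(1+z)v_l=v_{l-1}+\phi z\quad(l=1,2,3),\qquad1+v_1+v_2+52v_3=-\phi hz/\eta .
\]
At $\phi=0$, with $w\doteq1+z$, they reduce to
\[
w^3+w^2+w+52=(w+4)(w^2-3w+13)=0 .
\]
This has simple roots with $\operatorname{Re}z=1/2$. They persist for small $\phi>0$, and then $\operatorname{Re}\lambda>0$.

The limit map $M$ thus has an eigenvalue of modulus above $1$. Split $\mathcal E$ into the generalized eigenspaces of modulus above $1$ and at most $1$. There are norms in which $M$ expands the first component by at least $\gamma_1$ and the second by at most $\gamma_2$, with $\gamma_1>\gamma_2>1$. Every map close enough to $M$ preserves the cone where the first component is the larger, and expands that component by at least $\gamma_2$. Single steps are invertible for large $k$. So, from any large time, some zero-reward solution in $\mathcal E$ grows geometrically across windows.

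A convergent zero-reward solution has increments $o(1)$ per window and cannot grow geometrically. The initial vectors of convergent zero-reward solutions therefore form a proper subspace of $\mathcal E$.

\emph{Step 3: the rewards miss this subspace.} Condition on $\mathcal F_{k_1}$ and the whole state-action sequence. Let $k_2$ be the first time by which the vectors $n_k$ of the go steps in $[k_1,k_2)$ span $\mathcal E$. It is finite, because go is taken in every state infinitely often and, when $\eta=\infty$, the ratios $\eta_k$ are distinct.

By \eqref{eq:lin}, $y_{k_2}$ is affine in the earlier rewards. By induction, their coefficient vectors span the same space as the $n_k$. Hence $y_{k_2}$ has a density on $y_{k_1}+\mathcal E$, and it is independent of the later rewards. Given the later rewards, the values of $y_{k_2}$ that lead to convergence lie in one coset of the proper subspace from Step 2. This coset has probability zero.
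\end{proof}

\subsection{Proof of Theorem~\ref{thm:late}}\label{sec:pf-late}

\begin{proof}
Take $k_0$ so large that $\alpha_0\leq\theta^2$, that $\eta_k\leq\theta/(4m)$ for all $k$, and that $\eta_k$ changes by a factor of at most $2$ while $t_k$ grows by $2m$. When the test is passed, \eqref{eq:late} adds $\beta_k(R_k-\hat r_k)$, so $\hat r_k\in[-1,0]$. Define
\[
V_k\doteq\max_aq_k(a),\qquad\underline V_k\doteq\min_{j\leq k}V_j,\qquad y_k(a)\doteq(q_k(a)-\underline V_k)^+ .
\]
By induction, $q_k(a)\geq\underline V_k-1$ for all $a$. Let $\tau$ be the first $k$ with $\hat r_k<-\theta$ or $V_k-\underline V_k>\theta$. For $k<\tau$, \eqref{eq:q} gives
\begin{equation}\label{eq:step}
q_{k+1}(A_k)-\underline V_k\leq y_k(A_k)+\alpha_k(2\theta+R_k).
\end{equation}
Whenever $\underline V$ decreases, all $y(a)$ become zero. So $y(a)$ never increases when $a$ is not played, and
\begin{equation}\label{eq:lindley}
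y_{k+1}(A_k)\leq\big(y_k(A_k)+\alpha_k(2\theta+R_k)\big)^+ .
\end{equation}

Consider the $m+2$ sequences
\[
\ind\{A_k=a\}R_k\ \ (a\in\mathcal A),\qquad
\ind\{y_k(A_k)\geq\alpha_k/8\}R_k,\qquad
\ind\{A_k\text{ is greedy},\,R_k=0\}.
\]
Center the first $m+1$ given the past and $A_k$, and the last given the past alone. Weight them by $\alpha_k$. Since $\sum_k\alpha_k^2\to0$ as $k_0\to\infty$, Doob's inequality shows that, with probability tending to one, all their sums over all intervals are at most $\theta^2$ in absolute value. We work on this event.

Every action has mean reward at most $-1/2$. So \eqref{eq:lindley} gives $y_k(a)\leq\theta^2$ for $k\leq\tau$. Suppose that $\tau<\infty$. Then $\hat r_\tau<-\theta$. Since $|\hat r_{k+1}-\hat r_k|\leq\beta_k$, there is $j<\tau$ with $L\doteq t_\tau-t_j\in[m,2m]$, and $\hat r_k\leq-\theta/2$ on $[j,\tau)$. The \emph{mass} of a set of steps in $[j,\tau)$ is the sum of their $\alpha_k$.

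\emph{Steps that raise $\hat r$.} A greedy action that receives reward $0$ remains greedy and raises $\hat r$ by at least $\beta_k\theta/2$. These steps have mass at least $L/6-\theta^2\geq L/7$.

\emph{Steps that lower $\hat r$.} Such a step has $R_k=-1$ and $V_{k+1}=q_{k+1}(A_k)$. By \eqref{eq:step}, either $\underline V$ falls by at least $\alpha_k/4$, or $y_k(A_k)\geq\alpha_k/2$.

The mean of the entries of $q$ is at least $\underline V_j-1$ at time $j$, and it falls by at most $\alpha_k/m$ per step. Hence $\underline V_j-\underline V_\tau\leq1+L/m\leq3$. Steps of the first kind thus have mass at most $12\leq12\theta^2L$.

For the second kind, let $U$ be the mass of the steps with $y_k(A_k)\geq\alpha_k/8$. Those among them with $R_k=-1$ have mass at least $U/2-\theta^2$, and each lowers $\sum_ay(a)$ by at least $\alpha_k/8$. This sum starts at no more than $m\theta^2$ and rises by at most $2\theta L$ in total. Therefore $U\leq50\theta L$.

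Now consider $\sum_a(y_k(a)-\alpha_k/4)^+$. It starts at no more than $m\theta^2$. By \eqref{eq:lindley}, updates raise it only on the steps counted in $U$, and by at most $2\theta U$ in total. The decrease of $\alpha_k$ raises it by at most $m\alpha_0/4$. Each step of the second kind lowers it by at least $\alpha_k/4$. These steps thus have mass at most $405\theta^2L$.

With $\underline\eta$ the smallest ratio on $[j,\tau)$, we conclude that
\[
\hat r_\tau-\hat r_j\geq\underline\eta L\big(\theta/14-2\cdot417\,\theta^2\big)>0 .
\]
This contradicts $\hat r_\tau<-\theta\leq\hat r_j$. Hence $\tau=\infty$, and $\hat r_k\geq-\theta$ for all $k$.

Finally, suppose that action $1$ were the only greedy action from some time on. The test would then be passed exactly when action $1$ is played, which has conditional probability at least $1/2$ at each step. Since $\sum_k\beta_k=\infty$ and $\sum_k\beta_k^2<\infty$, the running average $\hat r_k$ would converge to $-1/2$ almost surely, contradicting $\hat r_k\geq-\theta$.
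\end{proof}

\end{document}
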